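# Optimal Bias Correction in Matched Observational Studies with Continuous Treatments: Minimax Rates and Sharp Smoothness Thresholds under an Unknown Generalized Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

After inexact non-bipartite matching, the bias of the Neyman estimator can be removed by weights computed from the generalized propensity score. The existing guarantee for this correction requires the true score. We determine what is possible when the score is unknown. Our setting has $N$ individuals paired on $d\ge3$ continuous covariates and arbitrary bounded potential outcomes. The covariate density and the score are bounded above and below, and the score has Hölder smoothness $\beta$ in the covariates and $\gamma$ in the dose. We derive the exact minimax rate for the sample average treatment effect as a function of matching quality, and attain it with weights that use no outcomes. Under optimal matching, root-$N$ estimation is possible if and only if
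$$\frac d\beta+\frac{d-2}{d+2}\cdot\frac1\gamma\le2 .$$
When the inequality is strict, a single procedure that needs only an upper bound on $\beta$ and $\gamma$ reproduces the oracle confidence interval to first order. If individual dose-response curves have uniformly bounded variation, no smoothness in the dose is needed and the threshold becomes $\beta=d/2$.

## 1 Introduction

Non-bipartite matching is a standard design for observational studies with a continuous treatment (Lu et al., 2001; Baiocchi et al., 2010). Individuals with similar covariates are paired, and the allocation of the two doses within each pair serves as the source of randomness. This permits inference on the sample average treatment effect (SATE) without a model for the outcomes.

With continuous covariates the pairs are inexact, and the remaining discrepancies can invalidate randomization-based inference (Guo and Rothenhäusler, 2023; Pimentel and Huang, 2024). For continuous treatments, Frazier, Heng and Zhou (2024) weight each pair by the inverse probability of its observed dose allocation. They prove that the resulting interval is valid under the true generalized propensity score. They leave open what happens under an estimated score, and which estimator should be used.

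### 1.1 Motivation: Coverage Depends on the Estimated Score

The choice of estimator matters a great deal. In the first simulation setting of Frazier et al. (2024), nominal 95% bias-corrected intervals after matching without a caliper have coverage 0.370, 0.841 and 0.740 under three conditional density estimators.

Related theory concerns other settings. For binary treatments, Zhu et al. (2025) allow a parametric propensity model, and Heng, Shen and Guo (2026) take unions of intervals over regenerated scores. Jin (2026) shows that unadjusted binary matching supports root-$N$ inference with at most three covariates when the outcome regression is smooth. Sengupta and Imai (2026) construct balancing weights for continuous treatments, with inference under a correctly specified outcome basis. To our knowledge, the matched SATE with a continuous treatment has neither a minimax theory nor a valid root-$N$ interval under a nonparametric score and outcomes that vary arbitrarily across individuals.

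### 1.2 Our Contributions

We work under Conditions 1–3 below. In brief, there are $d\ge3$ covariates, outcomes are bounded, densities are bounded above and below, and pairs are formed from the covariates. Theorem 1 gives the minimax rate, without logarithmic factors, for every level of smoothness and every scale of within-pair distance. Theorems 2 and 3 give feasible intervals that agree with the oracle interval to first order under optimal matching. The resulting thresholds are as follows.

| Pairing | Dose-response curves | Root-$N$ estimation of the SATE |
|---|---|---|
| Ignores covariates | Bounded | Possible iff $\frac d\beta+\frac1\gamma\le2$ |
| Optimal | Bounded | Possible iff $\frac d\beta+\frac{d-2}{d+2}\frac1\gamma\le2$ |
| Optimal | Bounded variation | Possible if $\frac d\beta<2$, impossible if $\frac d\beta>2$ |

Thus optimal matching discounts the cost of the dose by the factor $(d-2)/(d+2)$ and leaves the cost of the covariates unchanged.

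Several of our tools are borrowed. Undersmoothing on a separate fold follows Newey and Robins (2018) and McClean et al. (2024), and is related to higher-order influence functions (Robins et al., 2008). Wang and Shah (2020) debias propensity weights under arbitrary outcome regressions in sparse binary models. The value $d/2$ is familiar from binary treatments (Robins et al., 2009). Our lower bounds use random-sign priors as in that paper and in Wang et al. (2008). The constructions in Sections 3.2 and 3.3 adapt sparse grids (Smolyak, 1963) and successive subspace correction (Xu, 1992).

## 2 Review of Bias-Corrected Inference after Non-Bipartite Matching

### 2.1 Review of the Oracle Estimator

There are $N=2I$ individuals in $I$ pairs. Individual $n$ has covariates $x_n\in[0,1]^d$, dose $Z_n\in[0,1]$ and potential outcomes $Y_n(z)$. Let $\mathcal F$ collect the covariates and potential outcomes, and let $\mathcal Z$ collect the unordered doses of every pair. When discussing pair $i$, we call its members $a$ and $b$. Put
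$$\Delta_i=\operatorname{sgn}(Z_a-Z_b)\{Y_a(Z_a)-Y_b(Z_b)\},\qquad \Delta_i'=\operatorname{sgn}(Z_a-Z_b)\{Y_b(Z_a)-Y_a(Z_b)\}.$$
The first contrast is observed and the second is counterfactual. With $G=2\sum_i|Z_a-Z_b|$, the SATE, or effect ratio, is
$$\lambda=G^{-1}\sum_i(\Delta_i+\Delta_i').$$

For weights $W=(W_1,\dots,W_I)$, define
$$\widehat\lambda(W)=G^{-1}\sum_iW_i\Delta_i,\qquad S^2(W)=G^{-2}\,y^T(\mathrm{Id}-H)y,\qquad y_i=\frac{W_i\Delta_i}{\sqrt{1-H_{ii}}}.$$
Here $H$ is an orthogonal projection determined by the covariates, with $H_{ii}\le1/2$, such as the projection onto constants (Fogarty, 2018). Let $CI(W)=\widehat\lambda(W)\pm\Phi^{-1}(1-\alpha/2)S(W)$.

The conventional Neyman estimator has $W_i=2$. Write $f(z\mid x)$ for the generalized propensity score and $f_n=f(\cdot\mid x_n)$. The oracle weights of Frazier et al. (2024) are the inverse probabilities of the observed allocations:
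$$W_i^*=1+\Omega_i,\qquad \Omega_i=\frac{f_b(Z_a)f_a(Z_b)}{f_a(Z_a)f_b(Z_b)}.\tag{1}$$

### 2.2 Regularity Conditions and the Optimal Match

Fix $d\ge3$ and a known constant $L\ge2$. Let $\|\cdot\|$ be the maximum norm and $\delta_i=\|x_a-x_b\|$. For $s>0$ and $r=\lceil s\rceil-1$, the $s$-Hölder norm of a function is the largest of the suprema of its absolute derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$.

**Condition 1 (Boundedness and No Unmeasured Confounding).** The $x_n$ are i.i.d. with a density between $1/L$ and $L$. The curves $Y_n:[0,1]\to[-1,1]$ are measurable and may depend on all the covariates in any way. Given $\mathcal F$, the doses are independent with densities $f_n$, and $1/L\le f\le L$.

**Condition 2 (Smoothness of the Score).** We write $f\in\mathcal G(\beta)$ if $f(z\mid\cdot)$ has $\beta$-Hölder norm at most $L$ for every $z$. We write $f\in\mathcal G(\beta,\gamma)$ if, in addition, $f(\cdot\mid x)$ has $\gamma$-Hölder norm at most $L$ for every $x$.

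**Condition 3 (Matching at Scale $\delta$).** The pairs are a function of the covariates. For a sequence $\delta=\delta_N\in[N^{-1/d},1]$ and a constant $C_0$, with probability tending to one, (i) $\sum_i\delta_i^2\le C_0N\delta^2$, and (ii) at least half of the pairs have $\delta_i\ge\delta/C_0$.

All $O_P$ and $o_P$ statements are uniform over the stated class of scores and potential outcomes. A pairing that ignores the covariates has scale $1$. The usual design lies at the other extreme.

**Proposition 1.** *Assume Condition 1.*

*(a) Every pairing satisfies Condition 3(ii) with $\delta=N^{-1/d}$. Optimal matching, which minimizes the total unsquared Mahalanobis distance, has scale $N^{-1/d}$.*

*(b) Let $f\in\mathcal G(\beta)$. Add the caliper of Frazier et al. (2024), which penalizes a pair if either estimated allocation probability is below a fixed $\xi<1/2$. If the estimated score is consistent in the supremum norm, then with probability tending to one the calipered and uncalipered problems have the same solutions.*

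Bounds like (a) are known (Arias-Castro and Pelletier, 2016; Cytrynbaum, 2026). By (b), our upper bounds for optimal matching also hold with this caliper, provided ties are broken by the same rule. All proofs are in Appendix A.

## 3 Our Proposed Methods and Their Optimality

Call weights $W$ *oracle-equivalent* if
$$\sum_i(W_i-W_i^*)\Delta_i=o_P(\sqrt N)\qquad\text{and}\qquad\sum_i(W_i-W_i^*)^2=o_P(N).\tag{2}$$

**Proposition 2.** *Under Conditions 1 and 3, let $W$ be oracle-equivalent. Then $CI(W)$ has length $O_P(N^{-1/2})$, and its endpoints differ from those of $CI(W^*)$ by $o_P(N^{-1/2})$. Suppose also that, for some $c>0$, $\Sigma_N=\sum_i\operatorname{Var}(W_i^*\Delta_i\mid\mathcal F,\mathcal Z)\ge cN$ with probability tending to one. Then*
$$\mathbb P\{\lambda\in CI(W)\mid\mathcal F,\mathcal Z\}\ge1-\alpha-o_P(1).$$

### 3.1 Part One: Debiased Weights and the Minimax Rate

The weight (1) differs from $2$ only through $D=f_b-f_a$. We estimate this difference by a smoother whose error shrinks with $\delta_i$.

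*Sample splitting.* Divide the individuals into four folds by their index modulo 4. The *first* and *second training folds* of a pair are the two lowest-numbered folds containing neither member. Every pair still enters $\widehat\lambda(W)$.

*Smoothing in the covariates.* Fix a degree $m$, a training set $\mathcal T$ and a bandwidth $h\in[N^{-1/d},1]$. Let $\pi(\cdot)$ list the monomials of degree at most $m$. A radius $t$ is *admissible* for $a\notin\mathcal T$ if at most $Nt^d/c_*$ individuals lie within $2t$ of $x_a$ and the matrix
$$\frac1{|\mathcal T|t^d}\sum_{n\in\mathcal T:\ \|x_n-x_a\|\le t}\pi\Big(\frac{x_n-x_a}t\Big)\pi\Big(\frac{x_n-x_a}t\Big)^T$$
has smallest eigenvalue at least $c_*$. Here $c_*>0$ is a small constant depending on $d,m,L$. Let $t_a\le1$ be the first admissible radius among $h,2h,4h,\dots$. If some required radius does not exist, set all weights to $2$.

Consider the least squares polynomial fit over the training individuals within $t_a$ of $x_a$. Its value at $x_a$ is linear in the responses, with coefficients $\ell_{an}$. If $\delta_i\le h$, let $\ell_{bn}$ be the coefficients of *the same fit* evaluated at $x_b$. Otherwise take them from the fit centered at $x_b$.

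*Smoothing in the dose.* For an integer $1/k$, let $P_k$ be the orthogonal projection of $L^2[0,1]$ onto piecewise polynomials of degree $m$ on bins of length $k$. Let $K_k$ be its kernel. Define
$$\widehat f_j^{\,h,k}(z)=\sum_{n\in\mathcal T}\ell_{jn}K_k(z,Z_n),\qquad j\in\{a,b\}.\tag{3}$$

*The weights.* Take a pilot estimate $(\check f_a,\check f_b)$ from the first training fold and a second estimate $(\widehat f_a,\widehat f_b)$ from the second. Put $\eta_i=dL\delta_i^{\beta\wedge1}$, so that $|D|\le\eta_i$. Regularize the pilot in three steps:

1. Clip $\check f_a$ to $[1/L,L]$ to obtain $\widetilde f_a$.
2. Clip $\check f_b-\check f_a$ to $[-\eta_i,\eta_i]$ and add it to $\widetilde f_a$.
3. Clip the sum to $[1/(2L),2L]$ to obtain $\widetilde f_b$.

Let $\widetilde\Omega_i$ be $\Omega_i$ computed from $\widetilde f$. Our weights are
$$W_i=1+\widetilde\Omega_i\{1+T_i(Z_a)-T_i(Z_b)\},\qquad T_i=\frac{\widehat f_b}{\widetilde f_b}-\frac{\widehat f_a}{\widetilde f_a}.\tag{4}$$
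They use no outcomes. Setting $T_i=0$ gives the plug-in weights.

To state the rate, let
$$\nu=2\beta+d+\beta/\gamma,\qquad h_N=\max(N^{-2/\nu},N^{-1/d}),\qquad r_N=N^{-1/2}+h_N^\beta\min(1,\delta/h_N)^{\beta\wedge1}.$$

**Theorem 1.** *Assume Conditions 1 and 3, and consider the class $\mathcal G(\beta,\gamma)$ with any $\beta,\gamma>0$.*

*(a) Let $m\ge\max(\beta,\gamma)$. In (4), use the smoother (3) with $h=N^{-1/\nu}$ for the pilot and $h=h_N$ for the second estimate, each with $1/k=\lceil h^{-\beta/\gamma}\rceil$. Then $\widehat\lambda(W)-\lambda=O_P(r_N)$.*

*(b) For every $\alpha\in(0,1/2)$ there is $c>0$ such that the following holds for covariates in an event of probability tending to one. Suppose an interval computed from covariates, doses and observed outcomes covers $\lambda$ with probability at least $1-\alpha$ given $\mathcal F$, for all scores in the class and all potential outcomes. Then, for $f\equiv1$ and some potential outcomes, its length is at least $cr_N$ with probability at least $1/2-\alpha$. This part uses Condition 3(ii) but not 3(i).*

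Applying (b) to intervals of fixed length shows that every estimator errs by more than $cr_N/3$ with probability exceeding $\alpha$ somewhere in the model. Hence $r_N$ is the minimax rate. Matching improves this rate only once pairs are closer than $h_N$. Under optimal matching,
$$r_N\asymp N^{-\min\left\{\frac12,\ \frac\beta d,\ \frac1d+\frac{2(\beta-1)_+}{2\beta+d+\beta/\gamma}\right\}}.\tag{5}$$
By Proposition 1(a), no pairing based on covariates does better.

**Remark 1.** If $\beta\le1$, then $|W_i^*-2|\le C\delta_i^\beta$, so the conventional estimator already attains (5). Bias correction improves the worst-case rate after optimal matching only when the score is smoother than Lipschitz in the covariates.

### 3.2 Part Two: Oracle Inference without Knowing the Smoothness

The bandwidths in Theorem 1 depend on $\beta$ and $\gamma$. For root-$N$ inference this can be avoided by combining all resolutions that have the same variance. For a positive integer $J$, put $k_j=2^{(d+2)j-J}$ and
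$$\widehat f^{\,[J]}=\widehat f^{\,1,k_0}+\sum_{j=1}^{\lfloor J/(d+2)\rfloor}\big(\widehat f^{\,2^{-j},k_j}-\widehat f^{\,2^{-j+1},k_j}\big).\tag{6}$$
Let $J=\lfloor\log_2\{N^{1/2+1/d}/(\log N)^3\}\rfloor\vee1$. In (4), use $\widehat f^{\,[J]}$ as the pilot, $\widehat f^{\,[2J]}$ as the second estimate, and $\eta_i=dL\delta_i$.

**Theorem 2.** *Assume Condition 1 and consider the class $\mathcal G(\beta,\gamma)$.*

*(a) Suppose the matching has scale $N^{-1/d}$. These weights are oracle-equivalent for every $\beta,\gamma\le m$ satisfying*
$$\frac d\beta+\frac{d-2}{d+2}\cdot\frac1\gamma<2.\tag{7}$$

*(b) If the left side of (7) exceeds $2$, then for every pairing based on covariates, the lower bound of Theorem 1(b) holds with $N^{-1/2+c'}$ in place of $r_N$, for some $c'>0$.*

Apart from the boundary case, this one procedure therefore recovers the oracle interval in every class with $\beta,\gamma\le m$ in which any root-$N$ interval exists.

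**Remark 2.** For $\beta>1$ and optimal matching, the calculation in Appendix A.2 bounds the difference between the plug-in and oracle estimators by $O_P(N^{-1/d-(\beta-1)/\nu})$, using the pilot of Theorem 1. This bound is negligible only if $d^2/\beta+(d-2)/\gamma<4$. With $d=10$ and $\beta=\gamma$, it requires $\beta>27$, whereas (7) requires $\beta>16/3$. We do not prove a lower bound specific to plug-in weights.

### 3.3 Part Three: Dose-Response Curves of Bounded Variation

The third exponent in (5) arises from curves that oscillate in the dose. Monotone and Lipschitz curves cannot do so. For them it is enough to calibrate the weights on dose intervals, moving from short intervals to long ones while narrowing the covariate window.

Let $m=d$, $\zeta=\exp(\sqrt{\log N})$, $l_0=\lceil\tfrac12\log_2N\rceil$ and $M=\lceil\log^2N\rceil$. Split the first training fold by index into $M(l_0+1)$ nearly equal parts $\mathcal T_s$. Start from $w_0\equiv1$. For $l=l_0,l_0-1,\dots,0$, perform $M$ steps of
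$$w_s(z)=w_{s-1}(z)+\frac{2^l}L\sum_{n\in\mathcal T_s}\{\ell_{bn}-\ell_{an}w_{s-1}(Z_n)\}\,\mathbb 1\{Z_n\in B_l(z)\}.\tag{8}$$
Here $B_l(z)$ is the dyadic interval of length $2^{-l}$ containing $z$. The coefficients use the fresh part $\mathcal T_s$ and the bandwidth $h_l=(2^l\zeta/N)^{1/d}$.

Call the final function $w$. Construct $w'$ in the same way from the second training fold, with $a$ and $b$ exchanged. Set $W_i=1+w(Z_a)w'(Z_b)$.

**Theorem 3.** *Assume Condition 1, and let every $Y_n$ have total variation at most $L$.*

*(a) If the matching has scale $N^{-1/d}$, these weights are oracle-equivalent over $\mathcal G(\beta)$ for every $\beta>d/2$.*

*(b) For all $\beta,\gamma>0$ and every pairing based on covariates, the lower bound of Theorem 1(b) holds with $N^{-1/2}+N^{-\beta/d}$ in place of $r_N$, even if all curves are required to be monotone.*

In (a), the score need not be continuous in the dose.

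## 4 Conclusion and Discussion

Within Hölder models, these results answer the question left open by Frazier et al. (2024). Their point and variance estimators can be kept in their original form. Changing only the weights attains the minimax rate and, above the thresholds, recovers the oracle interval. Below the thresholds, no method gives a uniformly valid root-$N$ interval, even if it uses the outcomes.

The results are asymptotic, with fixed $d$, a known bound $L$ and densities bounded away from zero. The weights can be negative, and we have not studied their finite-sample performance. Oracle equivalence exactly on the two thresholds is not settled. Except for the caliper in Proposition 1(b), we do not cover designs that use doses to form pairs, such as near/far matching.

## Appendix A: Proofs

Constants $c,C$ do not depend on $N$, $f$ or the potential outcomes. We write "w.h.p." for "with probability tending to one." From Lemma 2 onward, and in (10), expectations are conditional on $\mathcal F$ unless a prior is specified.

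Let $U_t$ count the ordered couples of distinct individuals within distance $t$. Its mean is at most $L(2t)^dN^2$, and its variance is at most $C(N^2t^d+N^3t^{2d})$. Hence, for any deterministic $t\ge cN^{-1/d}$,
$$U_t\le2L(2t)^dN^2\quad\text{w.h.p.}\tag{9}$$
For a small constant $c_1$, it follows that w.h.p. at least $3N/4$ individuals have no neighbor within $c_1N^{-1/d}$. We call them *isolated*. Also, $G\le N$ always, and $G\ge cN$ w.h.p.

### A.1 Proofs of Propositions 1 and 2

*Proposition 1(a).* Condition 3(ii) follows from the count of isolated individuals. The sample Mahalanobis norm $|\cdot|$ is w.h.p. equivalent to $\|\cdot\|$ with fixed constants.

Partition space into cubes of side $ct$, with $c$ small. In an optimal match, two pairs longer than $t$ cannot join the same two cubes, since re-pairing within the cubes would be cheaper. So at most $Ct^{-d}$ pairs have $\delta_i\in(t,2t]$, and at most $C$ of these have a member in any given ball of radius $t$. Summing over dyadic $t\ge N^{-1/d}$ and using $d\ge3$ gives $\sum_i\delta_i^2\le CN^{1-2/d}$.

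*Proposition 1(b).* Since $f$ is bounded below and uniformly continuous in $x$, there is $c>0$ such that w.h.p. every possible pair shorter than $c$ satisfies the caliper. It suffices to show that w.h.p. no uncalipered optimum has a pair $(a,b)$ of length at least $c$.

Let $t=N^{-0.9/d}$. By Chernoff's bound on a grid, w.h.p. every ball of radius $t$ centered in $[0,1]^d$ contains at least $c'N^{0.1}$ individuals. Consider the ball at the midpoint of $x_a$ and $x_b$. By the count in (a), only $O(\log N)$ of its individuals belong to pairs longer than $t$. So at least two pairs $(p,q)$ lie within $2t$ of the midpoint. Comparing with both ways of re-pairing $a,b,p,q$ gives
$$2|x_p-x_q|\le e(x_p)+e(x_q),\qquad e(x)=|x-x_a|+|x-x_b|-|x_a-x_b|.$$
The function $e$ and its gradient vanish at the midpoint, so $\|x_p-x_q\|\le Ct^2$. But the expected number of configurations of two disjoint couples of length at most $Ct^2$, within $4t$ of each other, is $O(N^4t^{5d})=O(N^{-1/2})$. ∎

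*Proposition 2.* Given $(\mathcal F,\mathcal Z)$, the variables $W_i^*\Delta_i$ are independent and bounded, with means $\Delta_i+\Delta_i'$. Thus $\widehat\lambda(W^*)-\lambda=O_P(N^{-1/2})$ and $S(W^*)=O_P(N^{-1/2})$. The triangle inequality gives
$$|S(W)-S(W^*)|\le CG^{-1}\Big\{\sum_i(W_i-W_i^*)^2\Big\}^{1/2}.$$
With (2), this proves the claims about length and endpoints.

When $\Sigma_N\ge cN$, the Berry–Esseen theorem applies to $G\{\widehat\lambda(W^*)-\lambda\}/\Sigma_N^{1/2}$. The quadratic form $G^2S^2(W^*)$ has conditional mean at least $\Sigma_N$. Its conditional variance is $O(N)$, because its arguments are independent and bounded and its matrix is a projection. So $G^2S^2(W^*)\ge\Sigma_N-O_P(\sqrt N)$, and the coverage claim follows. ∎

### A.2 Two Lemmas

Group the pairs by their two training folds. There are at most six groups, so it suffices to bound sums over one group. Within a group, the pairs' doses and the doses in the two training folds are mutually independent given $\mathcal F$.

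Put $\theta_i=\theta_i(h)=\min(1,\delta_i/h)^{\beta\wedge1}$, and note that $\eta_i\le C\theta_i$. Pair $i$ uses fits at one or two centers $j$. Let $\rho_i$ be the largest $t_j/h$ among them, and put
$$\omega_{in}=\sum_j\frac{\mathbb 1\{n\in\mathcal T,\ \|x_n-x_j\|\le t_j\}}{Nt_j^d}.$$

**Lemma 1.** *Let $\mathcal T$ be a fold. W.h.p. all radii exist, and $\sum_i\rho_i^p=O_P(N)$ for every $p$. When the radii exist:*

*(i) $|\ell_{an}|+|\ell_{bn}|\le C\omega_{in}$ and $|\ell_{bn}-\ell_{an}|\le C\theta_i\omega_{in}$. Also $\sum_n\omega_{in}\le C$ and $\omega_{in}\le2/(Nh^d)$.*

*(ii) If $g$ has bounded $\beta$-Hölder norm and $\beta\le m$, then*
$$\Big|\sum_n\ell_{an}g(x_n)-g(x_a)\Big|\le C(\rho_ih)^\beta,\qquad\Big|\sum_n(\ell_{bn}-\ell_{an})g(x_n)-g(x_b)+g(x_a)\Big|\le C\theta_i(\rho_ih)^\beta.$$

*(iii) For $v_i\in[0,1]$, $\sum_n(\sum_iv_i\omega_{in})^2\le C\sum_iv_i$.*

*For any fixed index set with $|\mathcal T|h^d\ge\log^2N$, all $\rho_i=1$ outside an event of probability $o(1/N)$, and (i)–(iii) hold with constants multiplied by $N/|\mathcal T|$.*

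*Proof.* For $t\le1$, the rescaled window contains a cube of side $1/2$ with a vertex at the origin. So the expected Gram matrix, given $x_a$, has eigenvalues bounded below. Bernstein's inequality, applied to its entries and to the count, shows that $t\in[N^{-1/d},1]$ is inadmissible with probability at most $C\exp(-c|\mathcal T|t^d)$. This gives all the claims about the radii.

The coefficient of $n$ in the fitted value at $x$ is
$$\frac1{|\mathcal T|t_a^d}\,\pi\Big(\frac{x-x_a}{t_a}\Big)^T\Gamma^{-1}\pi\Big(\frac{x_n-x_a}{t_a}\Big),$$
where $\Gamma$ is the Gram matrix. Since $\pi$ is bounded and Lipschitz on $[-1,1]^d$, (i) follows.

For (ii), the fit reproduces the Taylor polynomial of $g$ at its center, and the remainder is $O((\rho_ih)^\beta)$ on the window. If $\delta_i\le h$, the remainder at $x_b$ is $O(\delta_i^\beta)=O(\theta_ih^\beta)$. If $\delta_i>h$, then $\theta_i=1$. Now apply (i).

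For (iii), expand the square as a sum over two centers $j,j'$ with $t_{j'}\le t_j$. Their overlap contributes at most $C\,\mathbb 1\{\|x_j-x_{j'}\|\le2t_j\}/(Nt_j^d)$ times the coefficient $v$ of $j$. By admissibility, the sum over $j'$ is at most a constant times that coefficient. ∎

The kernel $K_k$ is bounded by $C/k$ and vanishes unless its arguments share a bin. Also $|P_kf-f|\le Ck^\gamma$ on $\mathcal G(\beta,\gamma)$. Lemma 1 therefore gives, uniformly in $z$,
$$|\mathbb E\widehat f_a^{\,h,k}-f_a|\le C\{(\rho_ih)^\beta+k^\gamma\},\qquad\operatorname{sd}(\widehat f_a^{\,h,k})\le C(Nh^dk)^{-1/2}.\tag{10}$$
Both bounds hold for $\widehat D=\widehat f_b-\widehat f_a$, as an estimator of $D$, with an additional factor $\theta_i$.

Let $\tau_i=f_b/\widetilde f_b-f_a/\widetilde f_a$, and let $\bar T_i$ be $T_i$ with $\widehat f$ replaced by $\mathbb E\widehat f$. For a function $g$, write $[g]=g(Z_a)-g(Z_b)$. Then $W_i-W_i^*$ is the sum of
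$$\mathrm{Rem}_i=\widetilde\Omega_i(1+[\tau_i])-\Omega_i,\qquad\mathrm{Bias}_i=\widetilde\Omega_i[\bar T_i-\tau_i],\qquad\mathrm{Noise}_i=\widetilde\Omega_i[T_i-\bar T_i].$$

**Lemma 2.** *Let $e_1$ and $e_2$ be the maxima of $|\check f_a-f_a|$ and $|\check f_b-\check f_a-D|$ over $\{Z_a,Z_b\}$.*

*(a) $|\mathrm{Rem}_i|\le C(e_2+\eta_ie_1)(e_1+e_2)$.*

*(b) $|\mathrm{Bias}_i|\le C\sup_z(|\mathbb E\widehat D-D|+\eta_i|\mathbb E\widehat f_a-f_a|)$.*

*(c) If $\widehat f=\widehat f^{\,h,k}$, then $\mathbb E(\sum_i\Delta_i\mathrm{Noise}_i)^2\le C\sum_i\theta_i+C\sum_i\theta_i^2/(Nh^dk)$.*

*Proof.* Let $\widetilde D=\widetilde f_b-\widetilde f_a$. Clipping gives $|\widetilde D|\le\eta_i$, $|\widetilde f_a-f_a|\le e_1$ and $|\widetilde f_b-f_b|\le e_1+e_2$ at both doses. The last clip is active only if $e_1+e_2\ge1/(2L)$, so $|\widetilde D-D|\le C(e_2+\eta_ie_1)$. Since
$$\tau_i=\frac{D-\widetilde D}{\widetilde f_b}+(f_a-\widetilde f_a)\Big(\frac1{\widetilde f_b}-\frac1{\widetilde f_a}\Big),$$
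we have $|\tau_i|\le C(e_2+\eta_ie_1)$. With $q_j=f_j/\widetilde f_j$,
$$\Omega_i=\widetilde\Omega_i\Big\{1+\frac{\tau_i(Z_a)}{q_a(Z_a)}\Big\}\Big\{1-\frac{\tau_i(Z_b)}{q_b(Z_b)}\Big\}.$$
The $q_j$ are bounded away from zero and $|q_j-1|\le C(e_1+e_2)$. Expanding the product proves (a). Part (b) follows from $T_i=\widehat D/\widetilde f_b+\widehat f_a(1/\widetilde f_b-1/\widetilde f_a)$.

For (c), condition on all doses outside the second training fold. The sum is then a sum over $n$ of independent centered variables $\Psi_n(Z_n)-\int\Psi_nf_n$, where
$$|\Psi_n(z)|\le\frac Ck\sum_i\theta_i\omega_{in}\,\mathbb 1\{Z_a\text{ or }Z_b\text{ shares a bin with }z\}.$$
For fixed $z$, these indicators are independent across $i$ and have mean $O(k)$. Hence
$$\mathbb E\Psi_n(Z_n)^2\le C\Big(\sum_i\theta_i\omega_{in}\Big)^2+\frac Ck\sum_i\theta_i^2\omega_{in}^2.$$
Sum over $n$ and apply Lemma 1(i) and (iii). ∎

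### A.3 Proof of Theorem 1(a)

Let $\check h=N^{-1/\nu}$ be the pilot bandwidth, and let $\rho_i$ be the larger of its values for the two estimates. By (10), the root mean squares of $e_1$ and $e_2$ are at most $C(\rho_i\check h)^\beta$ and $C\theta_i(\check h)(\rho_i\check h)^\beta$. Since $\check h^2\le h_N\le\check h$, Lemma 2(a,b) gives
$$\mathbb E|\mathrm{Rem}_i|+\mathbb E|\mathrm{Bias}_i|\le C\rho_i^{2\beta}\theta_i(h_N)h_N^\beta.$$

Put $\theta=\min(1,\delta/h_N)^{\beta\wedge1}$. Condition 3(i) and Jensen's inequality give $\sum_i\theta_i(h_N)^2\le CN\theta^2$. By Cauchy–Schwarz, the displayed terms sum to $O_P(N\theta h_N^\beta)$.

Because $h_N^\nu\ge N^{-2}$, we have $1/(h_N^dk)\le CN^2h_N^{2\beta}$. Lemma 2(c) then bounds the noise by $O_P(\sqrt N+N\theta h_N^\beta)$. Divide by $G$ and add the oracle error $O_P(N^{-1/2})$. ∎

### A.4 Proofs of Theorems 1(b) and 3(b)

Fix the covariates and let $\Lambda=\sum_i\Delta_i'$. Since $G$ and $\sum_i\Delta_i$ are observed, an interval for $\lambda$ gives an interval for $\Lambda$ that is at most $N$ times as long.

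*A two-prior argument.* Put $\eta=(1/2-\alpha)/3$. Take priors 0 and 1 on the score and the potential outcomes, with $f\equiv1$ under prior 0. Suppose that:

- the two laws of the observed data are within $\eta$ in total variation;
- $\operatorname{Var}(\Lambda)\le CN$ under both;
- the two means of $\Lambda$ differ by $S$, with $S/\sqrt N$ larger than a sufficiently large constant.

By Chebyshev's inequality, under each prior the interval for $\Lambda$ comes within $S/4$ of that prior's mean with probability at least $1-\alpha-\eta$. Under prior 0 it therefore comes within $S/4$ of both means with probability at least $1-2\alpha-3\eta=1/2-\alpha$. On that event the interval for $\lambda$ has length at least $S/(2N)$.

To generate a curve with mean $\mu_n(z)\in[-1,1]$, we use $Y_n(z)=\operatorname{sgn}\{\mu_n(z)-V_n\}$, with independent $V_n$ uniform on $[-1,1]$. Densities of the observed dose and outcome are taken with respect to a uniform dose and a fair sign.

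*Step 1: the bound $N^{-1/2}$.* Let $f\equiv1$, and let each $Y_n$ equal independent random signs on $[0,1/2]$ and $(1/2,1]$. These curves are monotone. W.h.p. at least $I/4$ pairs have doses on opposite sides of $1/2$. Given the data, $\Lambda$ is then a known number plus a sum of at least $I/2$ independent signs. An interval of length $c\sqrt N$ contains it with probability at most $Cc+o(1)$. Taking $c$ small proves the bound.

In the remaining steps we may therefore assume that the claimed bound exceeds a large multiple of $N^{-1/2}$.

*Step 2: the bound $N^{-\beta/d}$.* Let $t=c_1N^{-1/d}$ and $\epsilon=c_0t^\beta$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. Under prior 1, draw independent signs $\sigma_n$ and set
$$Y_n\equiv\sigma_n,\qquad f(z\mid x)=1+\epsilon(2z-1)\sum_{n\text{ isolated}}\sigma_n\varphi\Big(\frac{x-x_n}t\Big).$$
The supports are disjoint, so $f\in\mathcal G(\beta,\gamma)$ for small $c_0$. Under prior 0, take $\mu_n(z)=\epsilon(2z-1)$ for isolated $n$ and $\mu_n=0$ otherwise.

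Under both priors the individuals are independent, with observed density $1+\epsilon y(2z-1)$ if isolated and $1$ otherwise. So the data laws coincide and $\operatorname{Var}(\Lambda)\le CN$. The sum $\sum_i(\Delta_i+\Delta_i')$ is zero under prior 1. Under prior 0, each isolated individual contributes $2\epsilon\,\mathbb E|Z_a-Z_b|=2\epsilon/3$ to its mean. Since $\sum_i\Delta_i$ has the same law under both priors, $S\ge\epsilon N/2$.

All these curves are monotone, so Steps 1 and 2 prove Theorem 3(b). They also prove Theorem 1(b) when $h_N=N^{-1/d}$.

*Step 3: the case $h_N>N^{-1/d}$.* Let $h=h_N$ if $\beta\ge1$, and $h=\min(\delta,h_N)$ otherwise. The second term of $r_N$ equals $h^\beta\min(1,\delta/h)$, and we may assume $h^\beta\ge N^{-1/2}$. Let $\epsilon=c_0h^\beta$, and let $1/k$ be the smallest even integer at least $h^{-\beta/\gamma}$. Since $h^\nu\le N^{-2}$, (9) gives
$$\epsilon^2kU_h\le Cc_0^2,\qquad kU_h\le CN.\tag{11}$$

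Take a nonzero smooth $\phi$ with $0\le\phi\le1$ and compact support in $(0,1)^d$. For a grid of cubes $u$ of side $h$, let $\phi_u$ be its rescaled copy on $u$. Let $u(n)$ be the cube containing $x_n$, let $n'$ be the partner of $n$, and put
$$g_n=\phi_{u(n)}(x_{n'})-\phi_{u(n)}(x_n).$$
We have $\int_{[0,1]^d}|\phi(y+w)-\phi(y)|\,dy\ge c\min(1,\|w\|)$ for all $w$. This follows from Taylor expansion near $w=0$, from disjoint supports when $\|w\|\ge1$, and from continuity and positivity in between. Averaging over translations of the grid and using Condition 3(ii), we can therefore fix a grid with
$$\sum_n|g_n|\ge cN\min(1,\delta/h).\tag{12}$$

Let $\psi$ be a nonzero smooth function of period one and mean zero, with $|\psi|\le1$, that vanishes near the integers. A *cell* is a cube $u$ times a dose bin $v$ of length $k$. Draw independent signs $\sigma_{uv}$. Write $\sigma_n(z)$ for the sign of the cell containing $(x_n,z)$, and define
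$$A_n(z)=\epsilon\phi_{u(n)}(x_n)\psi(z/k),\qquad B_n(z)=\tfrac14\operatorname{sgn}(g_n)\psi(z/k)\mathbb 1\{z>1/2\}.$$
The two priors are:

- Prior 1: $f(z\mid x)=1+\epsilon\sigma_{uv}\phi_u(x)\psi(z/k)$ on cell $(u,v)$, and $\mu_n=\sigma_nB_n$.
- Prior 0: $f\equiv1$, and $\mu_n=\sigma_nB_n+A_nB_n$.

For small $c_0$, all these scores lie in $\mathcal G(\beta,\gamma)$. We now check the three requirements.

*The data laws are close.* Given the signs, individual $n$ has observed density $1+yA_nB_n+\sigma_nyB_n$ under prior 0. Under prior 1 the density has the additional term $\sigma_nA_n$. Under both priors, the dose bins are independent, uniform and independent of the signs. Given the bins, different cells are independent.

A cell with one individual has the same law under both priors, because its sign averages out. For a cell with $q\ge2$ individuals, convexity and subadditivity bound the squared Hellinger distance by $Cq\epsilon^2$, since the densities are bounded below. The expected number of individuals sharing a cell is at most $kU_h$. By (11), the total squared Hellinger distance is at most $Cc_0^2$. So the total variation distance is at most $\eta$ for small $c_0$.

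*The means are separated.* We have $\Lambda=\sum_n\operatorname{sgn}(Z_{n'}-Z_n)Y_n(Z_{n'})$. If $F_n$ is the distribution function of $f_n$, then
$$\mathbb E(\Lambda\mid\sigma)=\sum_n\int(2F_n-1)\mu_nf_{n'}.\tag{13}$$
Under prior 1, $F_n(z)=z+\epsilon k\sigma_n(z)\phi_{u(n)}(x_n)\psi_1(z/k)$, where $\psi_1(y)=\int_0^y\psi$. The product $\psi_1\psi$ integrates to zero over a period. Put $c_k=\int_{1/2}^1(2z-1)\psi(z/k)^2dz$, which is bounded away from zero.

Averaging over the signs, the $n$th term of (13) becomes
$$\tfrac14\epsilon c_k\operatorname{sgn}(g_n)\,\phi_{u(n)}(x_{n'})\ \text{ under prior 1},\qquad\tfrac14\epsilon c_k\operatorname{sgn}(g_n)\,\phi_{u(n)}(x_n)\ \text{ under prior 0}.$$
By (12), $S=\frac14\epsilon c_k\sum_n|g_n|\ge c\epsilon N\min(1,\delta/h)$.

*The variances are small.* Given the signs, the $\Delta_i'$ are independent and bounded. If cube $u$ contains $n_u$ individuals, flipping $\sigma_{uv}$ changes (13) by at most $Ckn_u$. By the Efron–Stein inequality and (11),
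$$\operatorname{Var}(\Lambda)\le CN+Ck\sum_un_u^2\le CN+Ck(N+U_h)\le CN.$$
The two-prior argument completes the proof. ∎

### A.5 Proof of Theorem 2

For $\beta>1$, the inequality $1/d+2(\beta-1)/\nu<1/2$ rearranges to the reverse of (7). For $\beta\le1$, we have $\beta/d<1/2$. So (b) follows from Theorem 1(b), Proposition 1(a) and (5).

For (a), condition (7) implies $\beta>1$ and is equivalent to
$$\kappa:=\frac{\beta-1}{d+2+\beta/\gamma}>\frac{d-2}{2(d+2)}.\tag{14}$$
Every bandwidth used satisfies $Nh^d\ge\log^3N$, so w.h.p. all $\rho_i=1$. Also $\theta_i(2^{-j})\le2^j\delta_i$.

*Bias of (6).* Consider an arbitrary budget $J$ and a fixed $z$. Let $\mathcal D_jg=\sum_n(\ell_{bn}-\ell_{an})g(x_n)$ at bandwidth $2^{-j}$, with $\mathcal D_{-1}=0$. Let $g_j(x)=(P_{k_j}f-f)(z\mid x)$. Then $|g_j|\le Ck_j^\gamma$. Moreover $g_j$ has bounded $\beta$-Hölder norm, because $\int|K_k(z,z')|\,dz'\le C$. With $\bar\jmath=\lfloor J/(d+2)\rfloor$,
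$$\mathbb E\widehat D^{[J]}-D=(\mathcal D_{\bar\jmath}f-D)+\sum_{j=0}^{\bar\jmath}(\mathcal D_j-\mathcal D_{j-1})g_j.$$

By Lemma 1(i) and (ii), the $j$th summand is at most $C\delta_i\min(2^{-j(\beta-1)},2^jk_j^\gamma)$ in absolute value. The first entry of the minimum decreases in $j$ and the second increases. Both equal $2^{-J\kappa}$ at $j=J/(d+2+\beta/\gamma)$. The leading term is at most $C\delta_i2^{-\bar\jmath(\beta-1)}\le C\delta_i2^{-J\kappa}$.

Using (10) for the standard deviations, we obtain
$$|\mathbb E\widehat D^{[J]}-D|\le CJ\delta_i2^{-J\kappa},\qquad\operatorname{sd}(\widehat D^{[J]})\le CJ\delta_i(2^J/N)^{1/2}.\tag{15}$$
The same argument gives these bounds for $\widehat f_a^{\,[J]}$ without the factor $\delta_i$.

*First part of (2).* Now take $J$ as in Section 3.2. By Lemma 2(a,b) and (15),
$$\mathbb E|\mathrm{Rem}_i|+\mathbb E|\mathrm{Bias}_i|\le CJ^2\delta_i(2^{-2J\kappa}+2^J/N)=\delta_i\cdot o(N^{1/d-1/2}),$$
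where the last step uses (14). Since $\sum_i\delta_i\le CN^{1-1/d}$, these terms sum to $o(\sqrt N)$.

The noise is linear in $\widehat f^{\,[2J]}$, so Lemma 2(c) applies to each term of (6). Level $j$ contributes a root mean square of at most
$$C(2^jN^{1-1/d})^{1/2}+CN^{-1/d}2^J.$$
We have $2^j\le N^{1/d}(\log N)^{-6/(d+2)}$ and $N^{-1/d}2^J\le\sqrt N/\log^3N$. The first contributions form a geometric series, and there are $O(\log N)$ levels. So the total is $o(\sqrt N)$.

*Second part of (2).* Both $\widetilde\Omega_i$ and $\Omega_i$ are $1+O(\delta_i)$. Hence (15) gives $\mathbb E(W_i-W_i^*)^2\le CJ^2\delta_i^2(1+4^J/N)$. By Condition 3(i), these terms sum to $o(N)$. ∎

### A.6 Proof of Theorem 3(a)

We may assume $d/2<\beta\le d$, at the cost of a constant in the Hölder norm. Here $\lesssim$ hides powers of $\log N$, all of which are dominated by any positive power of $\zeta$. The last assertion of Lemma 1 applies to every step. Norms $\|\cdot\|_p$ refer to $L^p(f_a)$ and are equivalent to the Lebesgue norms.

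*Step 1: stability of the iteration.* Let $\Pi_l$ average over dyadic intervals of length $2^{-l}$. Let $E_lg=\Pi_l(f_ag)/\Pi_lf_a$, which is conditional expectation under $f_a$. Put $R=f_b/f_a$ and $u_s=w_s-R$. At a step of level $l$, let $\epsilon_j=\sum_n\ell_{jn}f_n-f_j$ for $j\in\{a,b\}$. By Lemma 1(ii), $\|\epsilon_j\|_\infty\lesssim h_l^\beta\lesssim N^{-1/5}$.

The update (8) reads
$$u_s=A_su_{s-1}+L^{-1}\Pi_l(\epsilon_b-R\epsilon_a-u_{s-1}\epsilon_a)+\xi_s,\qquad A_s=\mathrm{Id}-\frac{\Pi_lf_a}LE_l,\tag{16}$$
where $\xi_s$ has mean zero given the earlier steps.

Any $r$ steps of level $l$ multiply to $\mathrm{Id}-\{1-(1-\Pi_lf_a/L)^r\}E_l$. Since $L^{-2}\le\Pi_lf_a/L\le1$, this operator has norm at most $2$ on every $L^p$. For $r=M$, it is within $N^{-3}$ of $\mathrm{Id}-E_l$ when $N$ is large.

For $l'\le l$ we have $(\mathrm{Id}-E_{l'})(\mathrm{Id}-E_l)=\mathrm{Id}-E_l$. So consecutive complete levels, starting from level $l$, multiply to $\mathrm{Id}-E_l+O(N^{-2})$. Every product of consecutive $A_s$ therefore has bounded norm.

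The full linear part of (16) is $A_s'u=A_su-L^{-1}\Pi_l(u\epsilon_a)$. It differs from $A_s$ by $\lesssim N^{-1/5}$ in norm, and there are $O(\log^3N)$ steps. Expanding a product in these perturbations shows that products of consecutive $A_s'$ are also bounded on every $L^p$.

*Step 2: the mean.* Let $\bar u_s=\mathbb Eu_s$, and let $u$ and $\bar u$ denote the final values. Since $\|u_0\|_\infty\le C\delta_i$, Step 1 gives $\|\bar u_s\|_\infty\lesssim\delta_i+N^{-1/5}$. Hence $\bar u_s=A_s\bar u_{s-1}+c_s$, where $\|c_s\|_\infty\lesssim h_l^\beta$ at level $l$.

Fix $l$. The initial value and the terms $c_s$ introduced before level $l$ pass through the complete levels $l,\dots,0$. Applying $E_l$ then reduces each of them to $O(N^{-2})$. The remaining terms are introduced at bandwidths at most $h_l$. Therefore $\|E_l\bar u\|_\infty\lesssim h_l^\beta$.

Let $\|g\|_{BV}$ be the supremum norm of $g$ plus its total variation. Then $\|g-E_lg\|_1\le L2^{-l}\|g\|_{BV}$. Write
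$$g=E_0g+\sum_{l=1}^{l_0}(E_lg-E_{l-1}g)+(g-E_{l_0}g).$$
In the integral of the level-$l$ term against $\bar uf_a$, we may replace $\bar u$ by $E_l\bar u$. Using $2^{-l}h_l^\beta\le(\zeta/N)^{\beta/d}$, we obtain
$$\Big|\int g\bar uf_a\Big|\lesssim\|g\|_{BV}\big\{(\zeta/N)^{\beta/d}+N^{-1/2}(\delta_i+N^{-1/5})\big\}.\tag{17}$$

*Step 3: mean square error.* By Lemma 1(i),
$$\mathbb E\|\xi_s\|_2^2\lesssim\frac{2^l}{Nh_l^d}(1+\mathbb E\|w_{s-1}\|_2^2)=\zeta^{-1}(1+\mathbb E\|w_{s-1}\|_2^2).$$
Let $X=\max_s\mathbb E\|u_s-\bar u_s\|_2^2$, which is finite. Step 1 gives $X\lesssim\zeta^{-1}(1+X)$, so $X\lesssim\zeta^{-1}$. With $v_i=\delta_i+\zeta^{-1/2}$,
$$\mathbb E\|u_s\|_2^2+\mathbb E\|w_s-1\|_2^2\lesssim v_i^2.\tag{18}$$

Put $u'=w'-1/R$. Then
$$W_i-W_i^*=u(Z_a)w'(Z_b)+R(Z_a)u'(Z_b).\tag{19}$$
Independence and (18) give $\sum_i\mathbb E(W_i-W_i^*)^2\lesssim\sum_iv_i^2\lesssim N/\zeta$. This proves the second part of (2).

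*Step 4: the weighted sum.* Given both training folds, the terms $\Delta_i(W_i-W_i^*)$ are independent. By Step 3, their sum differs from its conditional mean by $o_P(\sqrt N)$. The first term of (19) contributes $\sum_i\int g_iuf_a$ to that mean, where
$$g_i(z)=\int\operatorname{sgn}(z-z')\{Y_a(z)-Y_b(z')\}w'(z')f_b(z')\,dz'.$$
These functions are independent of the first training fold. Since $Y_a$ has bounded variation, $\|g_i\|_{BV}\le C\|w'\|_1$, so $\mathbb E\|g_i\|_{BV}^2\lesssim1$. By (17) and $\beta>d/2$, we have $\sum_i\int g_i\bar uf_a=o_P(\sqrt N)$.

The difference $u-\bar u$ is the sum of the $\xi_s$ propagated by products of the $A'$ operators. Those products are nonrandom and bounded on $L^1$. Hence $\int g_i(u-\bar u)f_a=\sum_s\int g_{is}\xi_s$, where $g_{is}$ is determined by $g_i$ and $\|g_{is}\|_\infty\le C\|g_i\|_\infty$.

Summing over $i$ gives a sum of martingale differences, one for each $n\in\mathcal T_s$ and each step $s$. They are the conditionally centered versions of
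$$L^{-1}\sum_i\big[(\ell_{bn}-\ell_{an})+\ell_{an}\{1-w_{s-1}(Z_n)\}\big]\,\Pi_lg_{is}(Z_n).$$
By Lemma 1(i) and (18), the $i$th summand has root mean square $\lesssim\omega_{in}\{\theta_i(h_l)+v_i\}$. Minkowski's inequality and Lemma 1(iii) therefore give
$$\mathbb E\Big\{\sum_i\int g_i(u-\bar u)f_a\Big\}^2\lesssim\sum_i\big\{\delta_i(N/\zeta)^{1/d}+v_i\big\}\lesssim N\zeta^{-1/d}.$$
The left side is thus $o(N)$. The second term of (19) is handled in the same way, with $a$ and $b$ exchanged and the nonrandom function $R$ in place of $w'$. This proves the first part of (2). ∎

## References

Arias-Castro, E. and Pelletier, B. (2016). On the consistency of the crossmatch test. arXiv:1509.05790.

Baiocchi, M., Small, D. S., Lorch, S. and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. *Journal of the American Statistical Association* 105, 1285–1296.

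Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. *Journal of the Royal Statistical Society, Series B* 80, 1035–1056.

Frazier, A., Heng, S. and Zhou, W. (2024). Bias mitigation in matched observational studies with continuous treatments: Calipered non-bipartite matching and bias-corrected estimation and inference. arXiv:2409.11701.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110, 631–644.

Heng, S., Shen, Y. and Guo, Z. (2026). Propensity score propagation: A general framework for design-based inference with unknown propensity scores. arXiv:2601.13150.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

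Lu, B., Zanutto, E., Hornik, R. and Rosenbaum, P. R. (2001). Matching with doses in an observational study of a media campaign against drug abuse. *Journal of the American Statistical Association* 96, 1245–1253.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *Journal of the Royal Statistical Society, Series B* 86.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

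Sengupta, S. and Imai, K. (2026). Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.

Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Xu, J. (1992). Iterative methods by space decomposition and subspace correction. *SIAM Review* 34, 581–613.

Zhu, J., Zhang, J., Guo, Z. and Heng, S. (2025). Randomization-based inference for average treatment effects in inexactly matched observational studies. arXiv:2308.02005.
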